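# Tight Iteration Bounds for a Trust-Region Algorithm with Powell's BFGS Update on Linear Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case iteration count is determined for the minimax trust-region algorithm of Wang, Wang and Wang, with $B_0=I$ and Powell's modification of the BFGS formula, when the component functions are affine and their number is unrestricted. Let $D$ bound the distance from the starting point to a solution, and let $R\ge D$ bound the diameter of the initial level set. Suppose that the initial radius exceeds $R$ and that the model parameter $\gamma$ is small. For $n\ge2$ variables and $\varepsilon\le10^{-8}D^2$, the worst-case number of iterations needed to come within $\varepsilon$ of the optimal value has the exact order
$$\min\{D/\sqrt\varepsilon,\ n\log(R^2/\varepsilon)\},$$
with absolute constants. For fixed $n$, $D$ and $R$, it equals $(2n-1)\log_5(1/\varepsilon)+O(\log\log(1/\varepsilon))$. Thus the update by itself produces both an accelerated rate and a linear rate, and neither can be improved. Under the same assumptions, the SR1 formula gives an exact solution after at most $n+1$ subproblems.

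*Mathematics subject classification:* 90C47, 90C53, 90C60.

*Key words:* Minimax optimization, Trust-region methods, Damped BFGS update, Space dilation, Lower bounds.

## 1. Introduction

This paper concerns the problem
$$(P):\quad \min_{x\in\mathbf R^n}\ \phi(x),\qquad \phi(x)=\max_{1\le i\le m}f_i(x),\tag{1.1}$$
in the case where every $f_i$ is affine. Discrete Chebyshev approximation and the search for a feasible point of linear inequalities have this form. Such a problem is a linear program and can be solved as one. It is also the simplest test of a general minimax algorithm, because the linearizations are exact and the progress is limited only by the algorithm's own matrices and safeguards.

Sequential quadratic programming methods for general minimax problems use either a line search [2, 3] or a trust region [1, 4]. Wang, Wang and Wang [1] combined the quadratic model of Xue [3] with a nonmonotone trust-region test. They emphasize that their matrices $B_k$ may come from any quasi-Newton formula, and they report experiments with two of them: Powell's modification of BFGS [5], which preserves positive definiteness, and SR1, which does not. Their convergence results are asymptotic. They give no bound on the number of iterations and do not distinguish between the two formulas.

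Explicit rates for BFGS have been obtained more recently for smooth strongly convex functions [6, 7], and its complexity under linear equality constraints is studied in [8]. These analyses use positive curvature along the steps. For affine $f_i$ there is no curvature, and Powell's modification acts at every iteration. The method is then essentially a variable metric proximal point method (see [9]) with decreasing matrices. The classical proximal estimate [10] gives $O(1/\varepsilon)$ iterations, and Güler [11] obtained $O(1/\sqrt\varepsilon)$ for a fixed metric by adding extrapolation. We know of no sharper upper bound for Powell's update on this class, and of no matching lower bound.

Here we find how far the analysis of the algorithm in [1] can be taken on this class. Let $N(\varepsilon)$ be the number of iterations before a subproblem yields a point whose value is within $\varepsilon$ of the optimum. Let $D$ and $R$ be as in the abstract. Assume that the initial radius exceeds $R$ and that $\gamma$ satisfies the smallness conditions of Sections 4 and 5. First, for $\varepsilon\le D^2$ we prove
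$$N(\varepsilon)\le\min\Big\{\frac{5D}{2\sqrt\varepsilon},\ (2n-1)\log_5\frac{3R^2}{\varepsilon}\Big\}.\tag{1.2}$$
Second, we construct problems that attain (1.2) up to an absolute factor whenever $n\ge2$ and $\varepsilon\le10^{-8}D^2$. In particular, if $R/\sqrt\varepsilon$ is large enough, order $D/\sqrt\varepsilon$ iterations can be necessary in the plane, where SR1 needs at most three subproblems. Third, we show that the coefficient $2n-1$ is exact. For an arbitrary initial radius we prove a logarithmic upper bound, without claiming that it is tight.

Several of our tools are known. The update turns out to be a space dilation in the sense of Shor [12], and measuring the error in the current metric is taken from his analysis. Comparing a determinant with a trace goes back to Shor and to Powell [13]. Guo and Lewis [14] discuss other connections between BFGS and Shor's updates. Building a convex function from a prescribed run is a standard device, used systematically in [15]. The main new ingredient is a family of runs that spend many dilations on directions leading away from a nearby solution.

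Section 2 recalls the two updates, and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains conclusions.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_n$ are the coordinate vectors. We write
$$\phi_k=\phi(x_k),\qquad \phi^*=\min\phi,\qquad G=\max_i\|\nabla f_i\|,$$
$$\langle u,v\rangle_k=u^TB_kv,\qquad \|v\|_k^2=\langle v,v\rangle_k .$$

## 2. Quasi-Newton Updates

Let $d_k=x_{k+1}-x_k\ne0$ and $p_k=\|d_k\|_k^2$. Let $y_k$ be the change in the gradient of the Lagrangian $\sum_i\lambda_if_i$ along the step, with the multipliers held fixed. Powell's formula [5] is
$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{p_k}+\frac{\bar y_k\bar y_k^T}{d_k^T\bar y_k},\qquad \bar y_k=\theta_ky_k+(1-\theta_k)B_kd_k,$$
where $\theta_k=1$ if $d_k^Ty_k\ge0.2p_k$, and $\theta_k=0.8p_k/(p_k-d_k^Ty_k)$ otherwise. For affine functions $y_k=0$, so that
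$$B_{k+1}=B_k-\frac45\,\frac{B_kd_kd_k^TB_k}{p_k}.\tag{2.1}$$
Take $B_0=I$ and put $H_k=B_k^{-1}$. The Cauchy–Schwarz inequality and the rank-one formulas for the inverse and the determinant give
$$\tfrac15B_k\preceq B_{k+1}\preceq B_k\preceq I,\qquad B_{k+1}d_k=\tfrac15B_kd_k,\tag{2.2}$$
$$H_{k+1}=H_k+4d_kd_k^T/p_k,\qquad \det H_k=5^k.\tag{2.3}$$
When $y_k=0$, the SR1 formula is (2.1) with $4/5$ replaced by $1$. It is skipped if $p_k=0$. Unless SR1 is named, we use (2.1).

## 3. The Algorithm

For affine $f_i$, the quadratic subproblem of [1] can be written as
$$\begin{cases}\min\limits_{(d,z)\in\mathbf R^{n+1}}\ m_k(d,z)=\frac12d^TB_kd+\frac\gamma2z^2+z,\\ \text{s.t.}\quad f_i(x_k+d)\le\phi_k+z,\quad i=1,\dots,m,\qquad \|d\|_\infty\le\Delta_k.\end{cases}\tag{3.1}$$

**Algorithm 3.1** ([1]).

*step 0* Choose $x_0$, $\gamma\ge0$, $0<\Delta_0<\Delta_{\max}$, $0<\tau<3/4$ and $0<\tau_1<1<\tau_2$. Set $B_0=I$ and $k=0$.

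*step 1* Find a solution $(\tilde d_k,z_k)$ of (3.1). Set $\sigma_k=1+\gamma z_k$ and $d_k=\tilde d_k/\sigma_k$. Stop if $d_k=0$.

*step 2* Let $\bar\phi_k$ be the largest of $\phi_k$ and a bounded number of its predecessors, and compute
$$r_k=\frac{\bar\phi_k-\phi(x_k+d_k)}{-m_k(d_k,z_k)}.$$

*step 3* Set $x_{k+1}=x_k+d_k$ if $r_k>\tau$, and $x_{k+1}=x_k$ otherwise.

*step 4* If $r_k<1/4$, set $\Delta_{k+1}=\tau_1\Delta_k$ and keep $B_k$. Otherwise update $B_k$, and set $\Delta_{k+1}=\min\{\tau_2\Delta_k,\Delta_{\max}\}$ when $r_k\ge3/4$ and $\|d_k\|=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ in the remaining cases.

*step 5* Increase $k$ by one and go to step 1.

**Remark 3.1.** We have set the stopping tolerance of [1] to zero, and we also allow the usual model $\gamma=0$. The experiments in [1] use $\gamma=10^{-5}$ and $\tau=10^{-3}$. The only property of the reference value that we need is $\bar\phi_k\ge\phi_k$.

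Each subproblem produces the point $\tilde x_k=x_k+\tilde d_k$, which is the trial point when $\gamma=0$. Define
$$N(\varepsilon)=\min\{k\ge0:\ \phi(\tilde x_k)\le\phi^*+\varepsilon\}.\tag{3.2}$$
We shall see that $\phi(\tilde x_k)=\phi_k+z_k\le\phi_k$. Hence a lower bound on $N(\varepsilon)$ applies to the iterates $x_k$ as well.

## 4. Convergence Analysis

### 4.1. Basic estimates

Let $0<D\le R$. The following assumptions are in force throughout this section.

**Assumption 1.** The functions $f_i$ are affine, the set $L(x_0)=\{x:\phi(x)\le\phi_0\}$ has diameter at most $R$, and some minimizer $x^*$ satisfies $\|x_0-x^*\|\le D$.

**Assumption 2.** $\gamma GR\le1/10$.

No linear independence or strict complementarity condition is imposed.

**Lemma 4.1.** *Suppose that $x_k\in L(x_0)$ and $B_k\succeq0$. Then $\|\tilde d_k\|\le R$, $0.9\le\sigma_k\le1$ and $\phi(\tilde x_k)=\phi_k+z_k$. There are $g_k\in\partial\phi(\tilde x_k)$ and $\nu_k\in\mathbf R^n$ such that*
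$$B_kd_k+g_k+\nu_k=0,\qquad -z_k\ge\sigma_kp_k+\Delta_k\|\nu_k\|_1,\tag{4.1}$$
*and $\nu_k=0$ if $\Delta_k>R$. If $z_k=0$, then $\tilde x_k$ is a minimizer. Otherwise $d_k\neq0$ and*
$$\phi_k-\phi(x_k+d_k)\ge\tfrac89|z_k|,\qquad r_k\ge\tfrac89.\tag{4.2}$$

*Proof.* Since $(0,0)$ is feasible in (3.1), we have $z_k\le0$. Thus $\tilde x_k\in L(x_0)$ and $\|\tilde d_k\|\le R$. Moreover $|z_k|\le\phi_k-\phi(\tilde x_k)\le GR$, which gives the bounds on $\sigma_k$.

The multipliers $\tilde\lambda_i$ of the first $m$ constraints sum to $\sigma_k>0$. Hence one of these constraints is active, $\phi(\tilde x_k)=\phi_k+z_k$, and
$$g_k=\sigma_k^{-1}\sum_i\tilde\lambda_i\nabla f_i\in\partial\phi(\tilde x_k).$$
Dividing the stationarity condition by $\sigma_k$ gives the equation in (4.1), where $\nu_k$ is normal to the trust region at $\tilde d_k$. Therefore $\nu_k^T\tilde d_k=\Delta_k\|\nu_k\|_1$, and $\nu_k=0$ if $\Delta_k>R$. The inequality in (4.1) is the subgradient inequality $\phi_k-\phi(\tilde x_k)\ge-g_k^T\tilde d_k$. If $z_k=0$, it forces $B_kd_k=\nu_k=0$, so $g_k=0$.

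Let $z_k<0$. Then $d_k\ne0$, and
$$\phi(x_k+d_k)-\phi(\tilde x_k)\le G\|d_k-\tilde d_k\|\le\frac{\gamma GR}{\sigma_k}|z_k|\le\frac19|z_k|.$$
The predicted reduction is $\frac12(1+\sigma_k)|z_k|-\frac12p_k$. It lies in $(0,|z_k|]$, because $p_k\le|z_k|/0.9$. This proves (4.2). □

By induction, until a minimizer is found, every step is accepted, $\phi_k$ decreases, $\Delta_k\ge\Delta_0$, and the matrix is updated at every iteration.

### 4.2. Upper bounds

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, $\Delta_0>R$ and $0<\varepsilon\le D^2$. Then Algorithm 3.1 with Powell's update satisfies* (1.2).

*Proof.* Put $\delta_k=\phi(\tilde x_k)-\phi^*$. Let $N\ge1$ be any integer such that $\delta_k>\varepsilon$ for all $k<N$. Since $g_k=-B_kd_k$, the point $\tilde x_k$ minimizes
$$\phi(x)-\phi^*+\frac1{2\sigma_k}\|x-x_k\|_k^2 .$$
The minimum value is $\mu_k=\delta_k+\sigma_kp_k/2$. Using $\tilde x_k$ as a competitor in the next such minimization, and applying (2.2), we get
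$$\mu_{k+1}\le\delta_k+\frac{(1-\sigma_k)^2p_k}{10\sigma_{k+1}}\le\delta_k+\frac{p_k}{900}.$$
Hence $p_k\le\frac52(\mu_k-\mu_{k+1})$. We also have $p_k\le\frac52\mu_k$. Consequently
$$\sum_{k<N}\frac{p_k}{\mu_k^2}\le\frac52\sum_{k<N-1}\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big)+\frac5{2\mu_{N-1}}\le\frac5\varepsilon.\tag{4.3}$$

Next let $W_k=\|x_k-x^*\|_k^2$ and $a_k=g_k^T(x_k-x^*)$. Convexity gives
$$a_k=g_k^T(\tilde x_k-x^*)+\sigma_kp_k\ge\delta_k+\sigma_kp_k\ge\mu_k.\tag{4.4}$$
In particular $|a_k-p_k|\le a_k$. By (2.1),
$$\begin{aligned}W_{k+1}&=W_k-2a_k+p_k-\frac{4(a_k-p_k)^2}{5p_k}\\&=W_k-\frac{a_k^2}{p_k}+\frac{(a_k-p_k)^2}{5p_k}\le W_k-\frac{4\mu_k^2}{5p_k}.\end{aligned}$$
Since $W_0\le D^2$, summation yields
$$\sum_{k<N}\frac{\mu_k^2}{p_k}\le\frac54D^2.\tag{4.5}$$
The Cauchy–Schwarz inequality, (4.3) and (4.5) give $N^2\le25D^2/(4\varepsilon)$. This is the first bound.

For the second bound take $k=N-1$. By (2.3), (4.5) and $\|d_j\|\le R/0.9$,
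$$\lambda_{\max}(H_k)\le1+\frac{4R^2}{0.81}\sum_{j<k}\frac1{p_j}\le1+\frac{7R^2D^2}{\varepsilon^2}\le\frac{8R^4}{\varepsilon^2}.$$
On the other hand, $a_k^2\le p_kW_k$ and (4.4) imply
$$\frac{R^2}{\lambda_{\min}(H_k)}\ge W_k\ge\frac{(\delta_k+0.9p_k)^2}{p_k}\ge3.6\,\varepsilon .$$
It follows that
$$5^N=5\det H_{N-1}\le\frac{5R^2}{3.6\,\varepsilon}\Big(\frac{8R^4}{\varepsilon^2}\Big)^{n-1}\le\Big(\frac{3R^2}{\varepsilon}\Big)^{2n-1}.$$
This completes the proof. □

A logarithmic bound remains valid when the trust region is active.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold and $0<\varepsilon\le\min\{R^2,\phi_0-\phi^*\}$. For every $\Delta_0>0$, Algorithm 3.1 with Powell's update satisfies*
$$N(\varepsilon)\le1+4n\log_5\frac{5R^2}{\varepsilon}+\frac98\Big(1+\frac{2R}{\Delta_0}\Big)\ln\frac{\phi_0-\phi^*}{\varepsilon}.$$

*Proof.* Take $\delta_k$ and $N$ as in the preceding proof. By (4.1) and $B_k\preceq I$,
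$$\delta_k\le g_k^T(\tilde x_k-x^*)\le R\sqrt{p_k}+R|z_k|/\Delta_0 .$$
Consider first the indices $k<N$ with $\sqrt{p_k}<\varepsilon/(2R)$. For these,
$$\phi_k-\phi^*=\delta_k+|z_k|\le(1+2R/\Delta_0)|z_k|.$$
By (4.2), their number is at most $1+\frac98(1+2R/\Delta_0)\ln((\phi_0-\phi^*)/\varepsilon)$.

Let $J$ be the set of the other indices below $N$, and put
$$S_k=I+4\sum_{j\in J,\ j<k}d_jd_j^T/p_j\preceq H_k .$$
For $k\in J$ we have $d_k^TS_k^{-1}d_k\ge p_k$, so $\det S_{k+1}\ge5\det S_k$. Put $t=|J|/n$. The arithmetic–geometric mean inequality and $t\le5^{t/2}$ give
$$5^t\le\frac{\operatorname{tr}S_N}{n}\le1+20t\,\frac{R^4}{\varepsilon^2}\le21\cdot5^{t/2}\frac{R^4}{\varepsilon^2}.$$
Thus $t\le4\log_5(5R^2/\varepsilon)$. Adding the two counts proves the theorem. □

**Proposition 4.1.** *Suppose that Assumptions 1 and 2 hold and $\Delta_0>R$. With the SR1 update, $\tilde x_k$ is a minimizer for some $k\le n$.*

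*Proof.* If $p_k>0$, the update preserves positive semidefiniteness and adds $d_k$ to the null space of the matrix. This can happen at most $n$ times. If $p_k=0$, then $g_k=-B_kd_k=0$ by Lemma 4.1. □

## 5. Lower Bounds

In this section the parameters of the algorithm are fixed, and
$$0<D\le R<\Delta_0,\qquad \gamma R^2\le1/10.\tag{5.1}$$

### 5.1. Prescribing a run

A *chain* of length $K\ge0$ is a list of nonzero vectors $v_0,\dots,v_{K-1}$. Starting from $x_0=0$ and $B_0=I$, it determines
$$p_k=\|v_k\|_k^{-2},\quad c_k=p_kB_kv_k,\quad x_{k+1}=x_k+p_kv_k,\quad B_{k+1}=B_k-\frac{4c_kc_k^T}{5p_k}.$$
These are the quantities of Section 2 for the steps $d_k=p_kv_k$. For every vector $v$,
$$c_k^Tv_k=1,\qquad |c_k^Tv|\le\sqrt{p_k}\,\|v\|_k\le\sqrt{p_k}\,\|v\|.\tag{5.2}$$
If $e$ is orthogonal to all the $v_k$, then (2.3) gives $B_ke=e$ for $k\le K$, and hence $c_k^Te=0$ for $k<K$.

We call a chain *admissible* if
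$$c_k^Tv_j\ge1\quad(j>k),\qquad c_k^Tv_j\le1\quad(j<k).\tag{5.3}$$
A vector $u$ is a *target* of the chain if $c_k^Tu\ge1$ for all $k<K$. The last vector of an admissible chain is a target. The next lemma turns a long admissible chain with a short target into a difficult problem.

**Lemma 5.1.** *Assume* (5.1), *and let $\varepsilon>0$. Let an admissible chain of length $K\ge1$ have a target $u$. Put $\Lambda=\sum_kp_k\|v_k\|$, and suppose that some $E>\sum_kp_k$ satisfies*
$$2\sqrt E\,\|u\|\le\frac D{\sqrt\varepsilon},\qquad 16\sqrt E\,\|u\|+\frac{8\Lambda}{\sqrt E}\le\frac R{\sqrt\varepsilon}.\tag{5.4}$$
*Then there is a problem satisfying Assumptions 1 and 2 for which $N(\varepsilon)\ge K$.*

*Proof.* For $s>0$, replace $v_k,u,E$ by $v_k/s,\ u/s,\ s^2E$. This leaves $B_k$ unchanged, multiplies $p_k$ by $s^2$, and multiplies $c_k$ and $\Lambda$ by $s$. The hypotheses are preserved, so we may assume $E=\varepsilon$.

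Put $x^*=2\varepsilon u$ and $t_k=2\varepsilon-\sum_{j<k}p_j$. For $0\le k\le K$ we have
$$t_k>\varepsilon,\qquad\|x^*\|\le D,\qquad\|x_k-x^*\|\le R/8.$$
Choose a finite set $Z$ of unit vectors such that $\max_{\zeta\in Z}\zeta^Tx\ge\|x\|/2$ for all $x$. Let $\phi$ be the maximum of the affine functions
$$f_k(x)=t_k-c_k^T(x-x_k)\quad(0\le k<K),\qquad f_\zeta(x)=\frac{8\varepsilon}R\,\zeta^T(x-x^*)\quad(\zeta\in Z).$$
By (5.3),
$$f_k(x_j)=t_k-\sum_{i=k}^{j-1}p_i\,c_k^Tv_i\le t_j\quad(j\ge k),$$
$$f_k(x_j)=t_k+\sum_{i=j}^{k-1}p_i\,c_k^Tv_i\le t_j\quad(j<k).$$
Equality holds for $j=k$ and $j=k+1$. Also $f_\zeta(x_j)\le\varepsilon<t_j$. Thus $\phi(x_j)=t_j$, and convexity shows that $\phi=f_k$ on the segment $[x_k,x_{k+1}]$.

We now verify the assumptions. We have $f_k(x^*)=f_k(0)-2\varepsilon c_k^Tu\le0$, so $\phi(x^*)=0$. Moreover $\phi(x)\ge4\varepsilon\|x-x^*\|/R$. Hence $x^*$ is the unique minimizer, and $L(x_0)$ lies in the ball of radius $R/2$ about $x^*$. By (5.2), $\|c_k\|<\sqrt\varepsilon$. It follows that $\|u\|>1/\sqrt\varepsilon$, and then (5.4) gives $R>16\sqrt\varepsilon$. Therefore $G\le R$, and Assumption 2 follows from (5.1).

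Suppose that the algorithm has reached $x_k$ and $B_k$, with $k<K$. Put
$$\sigma=(1+\gamma p_k)^{-1},\qquad\tilde d=\sigma p_kv_k,\qquad z=-\sigma p_k.$$
The point $x_k+\tilde d$ lies on $[x_k,x_{k+1}]$. Thus $(\tilde d,z)$ is feasible in (3.1), and the constraint belonging to $f_k$ is active. Since $1+\gamma z=\sigma$ and $B_k\tilde d=\sigma c_k$, the KKT conditions hold with multiplier $\sigma$ on that constraint and zero on all others. The subproblem is convex and has a unique solution, so $d_k=p_kv_k$. By Lemma 4.1 the step is accepted and the matrix is updated.

The algorithm therefore follows the chain, and $\phi(\tilde x_k)\ge t_{k+1}>\varepsilon$ for every $k<K$. □

We extend chains in two ways. The first repeats a target.

**Lemma 5.2.** *Let $w\ne0$ be a target of an admissible chain of length $K$.*

(1) *If $K\ge1$, then $\|w\|_K^2\ge1/(5p_{K-1})$.*

(2) *If $\|w\|_K\ge\|v_j\|_K$ for all $j<K$, then appending any number of copies of $w$ gives an admissible chain with target $w$. The copies have $p_{K+t}=5^t/\|w\|_K^2$.*

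*Proof.* By (5.2) and (2.2), $1\le p_{K-1}\|w\|_{K-1}^2\le5p_{K-1}\|w\|_K^2$. This is (1).

By (2.2), each copy divides $B_kw$ by five. This gives the formula for $p_{K+t}$, and shows that all the new vectors $c_{K+t}$ equal $c=B_Kw/\|w\|_K^2$. We have $c^Tw=1$ and $c^Tv_j\le\|v_j\|_K/\|w\|_K\le1$ for $j<K$. Together with the target property, these relations give (5.3). □

The second extension spends $\ell$ iterations on one unused direction. Its important feature is the negative sign of $\alpha_t$ in (5.6). This sign will provide a short target, although the chain itself may travel very far.

**Lemma 5.3.** *Let $w\ne0$ be a target of an admissible chain of length $K$. Let $e$ be a unit vector orthogonal to $w$ and to all vectors of the chain. Suppose that an integer $\ell\ge1$ and a number $p>0$ satisfy*
$$\eta:=p\|w\|_K^2\le\frac1{25\ell},\qquad p\|v_j\|_K^2\le\frac15\quad(j<K).$$
*Then one can append vectors $v_{K+t}=w+h_te$, $0\le t<\ell$, with $0<h_t\le\sqrt{5^t/p}$, so that the following hold.*

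(1) *The new chain is admissible, $p_{K+t}=p$, and $p\|v_j\|_{K+\ell}^2\le1/5$ for all $j<K+\ell$.*

(2) *We have*
$$c_{K+t}=\alpha_t\,pB_Kw+\beta_te,\tag{5.5}$$
*where*
$$\alpha_0=1,\quad\beta_0\ge0.97\sqrt p,\quad 0<\beta_t\le\sqrt p,\quad -5\le\alpha_t\le-\tfrac25\ \ (t\ge1).\tag{5.6}$$

*Proof.* Write $\hat v_t=v_{K+t}$ and $\hat c_t=c_{K+t}$, and put $h_{-1}=0$. At stage $t$, consider the strictly convex quadratic $h\mapsto p\|w+he\|_{K+t}^2$. Its value at $h_{t-1}$ is $\eta$ if $t=0$, and is $1/5$ by (2.2) if $t\ge1$. Let $h_t$ be the larger of the two points at which it equals one.

Then $h_t>h_{t-1}$ and $p_{K+t}=p$. The derivative at $h_t$ is positive, so $\beta_t:=\hat c_t^Te>0$. The upper bound on $\beta_t$ follows from (5.2). The upper bound on $h_t$ follows from $B_{K+t}\succeq5^{-t}B_K$ and $\|\hat v_t\|_K^2=\|w\|_K^2+h_t^2$.

For $j<K$ we have $c_j^T\hat v_t=c_j^Tw\ge1$. For $s<t$ we have $\hat c_s^T\hat v_t=1+\beta_s(h_t-h_s)\ge1$. Every vector $v_j$ preceding $\hat v_t$ satisfies $p\|v_j\|_{K+t}^2\le1/5$, by the hypothesis and (2.2). Hence $\hat c_t^Tv_j\le1$ by (5.2). The same norm bound holds after the last stage. This proves (1).

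By (2.3), the equation $H_{K+t}\hat c_t=p\hat v_t$ can be written as
$$\hat c_t=pB_K\Big(\hat v_t-4\sum_{s<t}(\hat c_t^T\hat v_s)\hat v_s\Big).$$
Since $B_Ke=e$ and $e^TB_Kw=0$, this gives (5.5), with
$$\alpha_t=1-4\sum_{s<t}\hat c_t^T\hat v_s,\qquad \hat c_t^Tw=\alpha_t\eta.\tag{5.7}$$
In particular $\alpha_0=1$ and $\beta_0=ph_0=\sqrt{p(1-\eta)}\ge0.97\sqrt p$.

Let $t\ge1$, and use the inner product $p\langle\cdot,\cdot\rangle_{K+t}$. The vectors $\hat v_t$ and $\hat v_{t-1}$ have squared lengths $1$ and $1/5$. Their inner products with $e$ are $\beta_t$ and $\beta_{t-1}/5$, both positive. Their components orthogonal to $e$ both equal that of $w$, whose squared length is some $\eta'\le\eta\le1/25$. Therefore
$$\hat c_t^T\hat v_{t-1}=\tfrac15\hat c_{t-1}^T\hat v_t=\eta'+\sqrt{(1-\eta')(\tfrac15-\eta')}\ge\sqrt{0.96\cdot0.16}>\tfrac38.\tag{5.8}$$
For $s<t-1$ we have $\hat c_t^T\hat v_s=\alpha_t\eta+\beta_th_s\ge\alpha_t\eta$. Substitution in (5.7) yields
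$$\alpha_t\big(1+4(t-1)\eta\big)\le-\tfrac12 .$$
Since $4(t-1)\eta\le4/25$, we obtain $\alpha_t\le-2/5$.

Finally, (5.8) gives $\beta_{t-1}(h_t-h_{t-1})\ge7/8$, while (5.2) gives
$$\beta_{t-1}h_{t-1}=1-\hat c_{t-1}^Tw\le1+\sqrt\eta\le6/5.$$
Thus $h_t\ge\frac53h_{t-1}$. Because $\hat c_t^Tw<0$, for $s<t$ we get
$$\hat c_t^T\hat v_s=\Big(1-\frac{h_s}{h_t}\Big)\hat c_t^Tw+\frac{h_s}{h_t}\le\Big(\frac35\Big)^{t-s}.$$
The sum in (5.7) is therefore at most $3/2$, and $\alpha_t\ge-5$. □

### 5.2. Sharpness of the upper bounds

**Theorem 5.1.** *Suppose that* (5.1) *holds, $n\ge2$ and $0<\varepsilon\le10^{-8}D^2$. There is a problem in $\mathbf R^n$ satisfying Assumptions 1 and 2 on which Algorithm 3.1 with Powell's update has*
$$N(\varepsilon)\ge\min\Big\{\frac{D}{40000\sqrt\varepsilon},\ \frac n{12}\log_5\frac{R^2}\varepsilon\Big\}.$$

*Proof.* Let $q,\ell$ be positive integers with $2q\le n$, and put $\theta=(50\ell)^{-1/2}$. We build an admissible chain in $q$ rounds. After round $i$, with $K$ denoting the current length, it will have a target $w_i$ such that

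- $w_i$ and all vectors of the chain lie in $\operatorname{span}\{e_1,\dots,e_{2i}\}$;
- $\|w_i\|_K\le\theta$, and $\|v_j\|_K^2\le1/5$ for all $j<K$.

Start with the empty chain and $w_0=0$. In round $i+1$, put $e'=e_{2i+1}$ and $e=e_{2i+2}$. The vector $w=w_i+\theta e'$ is a target, and $\|w\|_K^2\le2\theta^2=1/(25\ell)$. Apply Lemma 5.3 with $p=1$, and define
$$w_{i+1}=w_i-\frac5\theta e'+8e .$$
For $j<K$ we have $c_j^Tw_{i+1}=c_j^Tw_i\ge1$. By (5.2), (5.5) and (5.6),
$$c_{K+t}^Tw_{i+1}\ge-1-5\alpha_t+8\beta_t\ge1\qquad(0\le t<\ell).$$
So $w_{i+1}$ is a target of the extended chain.

By Lemma 5.2(1), $\|w_{i+1}\|_{K+\ell}^2\ge1/5$, and hence Lemma 5.2(2) applies. Append copies of $w_{i+1}$ until its norm in the current metric is at most $\theta$. This restores both properties. The numbers $p_k$ of these copies increase by factors of five and are less than $\theta^{-2}$, so their sum is at most $62.5\ell$.

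Put $Q=q\ell$, $E=64Q$ and $u=w_q$. The final chain has length at least $Q$, and $\sum_kp_k<E$. Moreover,
$$\|u\|=\sqrt{q(1250\ell+64)}\le37\sqrt Q,\qquad \Lambda\le37\sqrt Q\,E+Q\,5^{\ell/2}.$$
The second estimate holds because each vector of the chain has norm at most $\|u\|$, apart from the term $h_te$. That term occurs in $Q$ of the vectors, all with $p_k=1$.

The left sides of (5.4) are now at most $592Q$ and $7104Q+\sqrt{Q5^\ell}$, respectively. Lemma 5.1 therefore gives $N(\varepsilon)\ge Q$ whenever
$$Q\le A:=\lfloor10^{-4}D/\sqrt\varepsilon\rfloor,\qquad \ell\le b:=\lfloor\log_5(R/\sqrt\varepsilon)\rfloor .$$
Both $A$ and $b$ are positive. Choose $\ell=\min\{A,b\}$ and $q=\min\{\lfloor n/2\rfloor,\lfloor A/\ell\rfloor\}$. If $q=\lfloor A/\ell\rfloor$, then $Q\ge A/2\ge D/(40000\sqrt\varepsilon)$. Otherwise $\ell=b$ and $Q=\lfloor n/2\rfloor b\ge\frac n{12}\log_5(R^2/\varepsilon)$. □

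The proof of Theorem 4.1 allows $n-1$ eigenvalues of $H_k$ to reach order $\varepsilon^{-2}$, and the remaining one to reach order $\varepsilon^{-1}$. The next construction uses this whole allowance, up to logarithmic factors.

**Theorem 5.2.** *Fix $n\ge1$, and fix $D,R$ satisfying* (5.1). *Let $N^*(\varepsilon)$ be the largest value of $N(\varepsilon)$ for Algorithm 3.1 with Powell's update, over all problems in $\mathbf R^n$ satisfying Assumptions 1 and 2. As $\varepsilon\to0$,*
$$N^*(\varepsilon)=(2n-1)\log_5\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big).$$

*Proof.* The upper bound follows from Theorem 4.1. For the lower bound, let $\ell=2L\ge30$ be an even integer. Call a positive quantity *moderate* if it is at most $\ell^C$, where $C$ depends only on $n$.

For $i=0,\dots,n-1$ we construct an admissible chain of length $K=i\ell$ with all $p_j\le1$, two targets $w_i,u_i$, and a number $\pi_i\in(0,1]$. They will have the following properties.

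(a) The chain and both targets lie in $\operatorname{span}\{e_1,\dots,e_{i+1}\}$.

(b) $\pi_i\|v_j\|_K^2\le1/5$ for $j<K$, while $\pi_i\|w_i\|_K^2\ge1/5$ and $\pi_i\|u_i\|_K^2\ge1/5$.

(c) $\langle w_i,u_i\rangle_K\le-1$.

(d) The quantities $1/\pi_i$, $\|w_i\|_K$, $\|u_i\|$, $5^{-L}\|w_i\|$ and $5^{-L}\|v_j\|$ are moderate.

For $i=0$, take the empty chain, $w_0=e_1$, $u_0=-e_1$ and $\pi_0=1$. Given stage $i<n-1$, write $w=w_i$, $u=u_i$ and $e=e_{i+2}$, and set
$$p=\pi_{i+1}=\frac{\ell^{-2}}{\|w\|_K^2+\|u\|_K^2},\qquad\eta=p\|w\|_K^2,\qquad\kappa=-p\langle w,u\rangle_K .$$
Then $p\le\pi_i$, $\eta\le\ell^{-2}$ and $p\le\kappa\le1$. The reciprocals of $p$, $\eta$ and $\kappa$ are moderate. Apply Lemma 5.3, let $v$ be the last vector appended, and define
$$u_{i+1}=\frac5{2\kappa}u+\frac4{\sqrt p}e,\qquad w_{i+1}=\frac1\eta w+6v .$$
Both vectors have inner product at least one with each $c_j$, $j<K$. For the new indices, (5.5) and (5.6) give
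$$c_{K+t}^Tu_{i+1}=-\frac52\alpha_t+\frac{4\beta_t}{\sqrt p}\in[1,17],\qquad c_{K+t}^Tw_{i+1}\ge\alpha_t+6\ge1 .$$
Thus both are targets.

Property (a) is clear, and (b) follows from Lemmas 5.3(1) and 5.2(1). Property (d) follows from the definitions, $h_t\le5^L/\sqrt p$ and $\|v\|_{K+\ell}\le1/\sqrt p$. For (c), use
$$B_{K+\ell}=B_K-\frac4{5p}\sum_{t<\ell}c_{K+t}c_{K+t}^T,\qquad pB_{K+\ell}v=\frac15c_{K+\ell-1}.$$
Together with (5.7), these identities give
$$\begin{aligned}p\langle w_{i+1},u_{i+1}\rangle_{K+\ell}&=-\frac5{2\eta}-\frac45\sum_{t<\ell}\alpha_t\,c_{K+t}^Tu_{i+1}+\frac65c_{K+\ell-1}^Tu_{i+1}\\&\le-\frac52\ell^2+68\ell+21\le-1 .\end{aligned}$$
Since $p\le1$, property (c) holds, and the induction is complete.

Now append $L$ copies of $u=u_{n-1}$, which is permitted by (b) and Lemma 5.2. The first copy has $p_k\le5$, so the copies contribute less than $2\cdot5^L$ to $\sum_kp_k$. The final chain has target $u$ and length
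$$(n-1)\ell+L=(2n-1)L .$$
For large $L$ we may take $E=3\cdot5^L$. By (d), both $\|u\|$ and $5^{-L}\Lambda$ are moderate. Hence the left sides of (5.4) are at most $(2L)^{C}5^{L/2}$, for a constant $C$ depending only on $n$. Condition (5.4) can therefore be met with
$$L=\log_5(D^2/\varepsilon)-O(\log\log(1/\varepsilon)).$$
Lemma 5.1 gives $N^*(\varepsilon)\ge(2n-1)L$, as required. □

**Remark 5.1.** The trust region is inactive in Theorems 4.1, 5.1 and 5.2. By (4.1) and (4.2), every step satisfies $\phi(x_k+d_k)\le\phi_k-0.8p_k$. These three theorems therefore also hold for the line search method that omits the bound on $d$ in (3.1) and backtracks from $t=1$ under the test $\phi(x_k+td_k)\le\phi_k-\alpha t\,d_k^TB_kd_k$, with $0<\alpha\le0.8$.

## 6. Conclusions

On linear minimax problems, Powell's modification turns the BFGS update into a space dilation along the step. When $\gamma$ is small and the initial radius exceeds $R$, the worst-case iteration count has the order $\min\{D/\sqrt\varepsilon,\ n\log(R^2/\varepsilon)\}$ for $n\ge2$ and $\varepsilon\le10^{-8}D^2$. Its leading term for fixed $n$, $D$ and $R$ is $(2n-1)\log_5(1/\varepsilon)$. SR1 needs at most $n+1$ subproblems under the same assumptions, so the freedom in the choice of update allowed in [1] has a provable benefit on this class. The lower bounds limit any guarantee for a larger class that contains these problems. The upper bounds have been proved only for affine component functions.
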